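\documentclass[12pt, onecolumn, draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[sort]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{example}{\underline{Example}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newtheorem{lemma}{\underline{Lemma}}
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{Convergence of Over-the-Air Federated Meta-Learning:\\ A Short Proof via One Self-Bounding Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air meta-learning-based personalized federated learning (Air-meta-pFL) lets wireless devices jointly pre-train a model that each of them later fine-tunes. The main convergence theorem for this protocol, due to Wen, Xing, and Simeone, accounts for biased meta-gradients, local steps, device sampling, sparsification, fading, and noise. This paper gives a short, self-contained proof. We follow one randomly chosen device and measure its steps in root-mean-square norm. A single linear inequality then controls the local drift, the bias of a round, and its second moment. The resulting bound has smaller constants and allows learning rates more than four times larger. It also restores a channel-gain factor without which the printed statement fails for weak channels. The companion generalization bound is recovered by one change of measure.
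\end{abstract}

\section{Introduction}
Large models are commonly \emph{pre-trained} once and then \emph{fine-tuned} by each user. When the pre-training data sit on wireless devices, the two stages can be described by federated meta-learning \cite{finn,fallah}, and the updates of the devices can be added up by the channel itself. Wen, Xing, and Simeone \cite{wen} introduced such a protocol, \emph{Air-meta-pFL}, and derived bounds in which channel noise slows convergence but improves generalization.

Most of their analysis is devoted to the convergence theorem for constant learning rates \cite[Theorem~4.1]{wen}, which we take as the main theorem. Its proof treats the local steps three times. It unrolls a recursion for the squared drift of the local iterates, splits the bias of a round into three terms, and splits its second moment into four. This paper shows that one scalar inequality does all three jobs.

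\subsection{Related Works}
The closest work is \cite{wen}, from which we take the protocol, the assumptions, and the form of the bounds. Like \cite{wen}, we apply the descent lemma to an iterate corrected by the sparsification memory. This technique comes from perturbed iterate analysis \cite{mania} and error feedback \cite{stich,stichkar}. The regularity properties of the meta-gradient are due to Fallah, Mokhtari, and Ozdaglar \cite[Lemmas~4.2--4.4]{fallah}. They are quoted in \cite{wen}, and we prove here the versions that we need.

Other analyses of error feedback do not give the theorem. Reference \cite{stichkar} treats compression and local steps separately, with unbiased gradients. Reference \cite{li} combines them with device sampling, again for unbiased gradients. The bounds in \cite{basu}, and in the recent over-the-air analysis \cite{wen26}, use a uniform gradient bound to control the local steps. That shortcut is unavailable here, because the corresponding terms in \cite{wen} vanish with the gradient noise and the data heterogeneity.

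The drift recursion in \cite{wen} is of the kind used in \cite{scaffold}. Solving an implicit inequality instead is also a known idea, applied to sums of squared drifts in \cite{fednova}. We apply it to the unsquared size of the local steps, which settles the second moment at the same time.

For generalization, the change-of-measure method is that of \cite{russo,xu}, which was carried over to meta-learning in \cite{jose}. The logarithmic cost of a noisy iteration is due to \cite{pensia}. Our computation of it is the classical converse for the Gaussian channel with feedback \cite{cover}.

\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence theorem of \cite{wen} from two short lemmas, both proved in full. There is no drift recursion and no separate second-moment expansion. The cubic condition on the learning rate and one term of the bound disappear.
\item We correct the noise term by a factor $1/\mu_h^2$, where $\mu_h$ is the mean channel gain. The corrected theorem is proved for all $\mu_h>0$. The theorem exactly as printed follows when $\mu_h^2\ge 1/2$, and an example shows that it fails for small $\mu_h$.
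\item We recover the generalization bound \cite[Theorem~5.1]{wen} from the transmitted energy alone.
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:protocol} recall the model and the protocol. Sections~\ref{sec:conv} and~\ref{sec:gen} state the results, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{Preliminaries}\label{sec:prelim}
Device $i\in[n]$ has a data distribution $\mu_i$ and a test loss $f_i(\mv\varphi)=\E_{Z\sim\mu_i}[\ell(\mv\varphi;Z)]$ on $\mathbb{R}^d$. For a fine-tuning rate $\alpha>0$, the objective analyzed in the proofs of \cite{fallah,wen} is
\begin{equation}
F=\frac1n\sum_{i=1}^nF_i,\qquad F_i(\mv\theta)=f_i\big(\mv\theta-\alpha\nabla f_i(\mv\theta)\big),
\end{equation}
with $F^*=\inf F>-\infty$. The \emph{meta-gradient} $\nabla F_i$ is estimated by
\begin{equation}\label{eq:estimate}
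\hat\nabla F_i(\mv\theta)=\big(\mv I-\alpha\hat\nabla^2f_i(\mv\theta)\big)\,\hat\nabla f_i\big(\mv\theta-\alpha\hat\nabla f_i(\mv\theta)\big).
\end{equation}
Each of the three hats on the right denotes an average of unbiased sample derivatives over its own mini-batch. As in the proofs of \cite{fallah,wen}, the mini-batches are \emph{fresh}: each consists of $m_B$ i.i.d.\ samples from $\mu_i$, independent of all earlier randomness.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The \emph{root-mean-square (rms) norm} of a random vector is $\rms{\mv X}=(\E\|\mv X\|^2)^{1/2}$. It obeys the triangle inequality, and conditional expectation does not increase it.

\subsection{Communication Model}
In round $t\in\{0,\dots,T-1\}$, a uniformly random set $\mathcal I^{(t)}$ of $rn$ devices is active. Each active device sends a vector $\mv x_i^{(t)}$ over $M$ channel uses, with average energy at most $MP_i$. The server observes
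\begin{equation}
\mv y^{(t)}=\sum_{i\in\mathcal I^{(t)}}h_i^{(t)}\mv x_i^{(t)}+\mv n^{(t)},
\end{equation}
where $h_i^{(t)}$ is a complex fading coefficient and $\mv n^{(t)}$ is Gaussian noise. The downlink is error-free. Let $P_{\min}=\min_iP_i$ and $P_{\max}=\max_iP_i$.

\section{Over-the-Air Meta-Learning Based Personalized Federated Learning}\label{sec:protocol}
Air-meta-pFL \cite{wen} starts from a fixed $\mv\theta^{(0)}$ and memories $\mv m_i^{(0)}=\mv 0$. In round $t$, an active device sets $\mv\theta_i^{(t,0)}=\mv\theta^{(t)}$ and takes $Q$ steps of stochastic gradient descent (SGD),
\begin{equation}\label{eq:local}
\mv\theta_i^{(t,q+1)}=\mv\theta_i^{(t,q)}-\eta\hat\nabla F_i(\mv\theta_i^{(t,q)}),\qquad
\mv\Delta_i^{(t)}=\mv\theta^{(t)}-\mv\theta_i^{(t,Q)}.
\end{equation}
It then applies an operator $\mathrm{Comp}_k$ that zeroes all but $k$ coordinates, and stores the remainder:
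\begin{equation}\label{eq:memory}
\mv g_i^{(t)}=\mathrm{Comp}_k(\mv m_i^{(t)}+\mv\Delta_i^{(t)}),\qquad
\mv m_i^{(t+1)}=\mv m_i^{(t)}+\mv\Delta_i^{(t)}-\mv g_i^{(t)}.
\end{equation}
Inactive devices leave their memories unchanged. For the analysis, we let them compute $\mv\Delta_i^{(t)}$ and $\mv g_i^{(t)}$ too, and then discard both.

An active device forms $\tilde{\mv x}_i^{(t)}$ by multiplying $\sqrt{\rho^{(t)}}\mv g_i^{(t)}/\eta$ by the unit complex number that cancels the phase of $h_i^{(t)}$. It sends $\mv x_i^{(t)}=\mv A^{(t)}\tilde{\mv x}_i^{(t)}$, where $\mv A^{(t)}$ is an $M\times d$ matrix with $\|\mv A^{(t)}\|_2\le1$. From $\mv y^{(t)}$, the server computes an estimate $\hat{\mv x}^{(t)}\in\mathbb{R}^d$, with error $\mv n_{\rm est}^{(t)}$, and updates the model:
\begin{equation}\label{eq:global}
\hat{\mv x}^{(t)}=\frac{\sqrt{\rho^{(t)}}}{\eta}\sum_{i\in\mathcal I^{(t)}}|h_i^{(t)}|\mv g_i^{(t)}+\mv n_{\rm est}^{(t)},\qquad
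\mv\theta^{(t+1)}=\mv\theta^{(t)}-\frac{\eta\,\hat{\mv x}^{(t)}}{\mu_hrn\sqrt{\rho^{(t)}}},
\end{equation}
where $\mu_h=\E|h_i^{(t)}|$. The scaling factors $\rho^{(t)}$ are deterministic and satisfy
\begin{equation}\label{eq:power}
\max_i\frac{\E\|\mv g_i^{(t)}\|^2}{MP_i}\le\frac{\eta^2}{\rho^{(t)}}\le\max_{i,\,s<T}\frac{\E\|\mv g_i^{(s)}\|^2}{MP_i}.
\end{equation}
The first inequality enforces the power budget, and the second says that the budget is actually used. This is the rule adopted in the power-scaling lemma of \cite{wen}.

In each round, the mini-batches, the random choices of $\mathrm{Comp}_k$, the active set, and the fading are independent of one another and of the past. We write $\E_t$ for expectation given everything before round $t$.

\section{Convergence Analysis}\label{sec:conv}
In this section, we state the convergence bound and deduce from it the theorem of \cite{wen}. The distributions $\mu_i$ are fixed throughout.

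\subsection{Assumptions}
The assumptions are those of \cite{wen}, in the same order. They hold for all devices and all arguments.

\begin{assumption}[$k$-Contraction]\label{a:comp}
With $\lambda=k/d\in(0,1]$, we have $\E\|\mv x-\mathrm{Comp}_k(\mv x)\|^2\le(1-\lambda)\|\mv x\|^2$.
\end{assumption}
\begin{assumption}[Bounded Moments]\label{a:mom}
For $Z\sim\mu_i$, we have $\E\|\nabla\ell(\mv\varphi;Z)\|^2\le G^2$ and
\[
\E\|\nabla\ell(\mv\varphi;Z)-\nabla f_i(\mv\varphi)\|^2\le\sigma_G^2,\qquad
\E\|\nabla^2\ell(\mv\varphi;Z)-\nabla^2f_i(\mv\varphi)\|_2^2\le\sigma_H^2.
\]
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
The gradient $\nabla f_i$ is $L_G$-Lipschitz, and the Hessian $\nabla^2f_i$ is $L_H$-Lipschitz in spectral norm.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{a:het}
With $f=\frac1n\sum_if_i$, we have $\|\nabla f_i-\nabla f\|\le\gamma_G$ and $\|\nabla^2f_i-\nabla^2f\|_2\le\gamma_H$.
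\end{assumption}
\begin{assumption}[Estimation Error]\label{a:est}
We have $\E_t[\mv n_{\rm est}^{(t)}]=\mv 0$ and $\E\|\mv n_{\rm est}^{(t)}\|^2=dv^{(t)}$, with $v^{(t)}>0$.
\end{assumption}
\begin{assumption}[Fading]\label{a:fad}
The $h_i^{(t)}$ are i.i.d., with $\mu_h>0$ and $\E|h_i^{(t)}|^2=\sigma_h^2<\infty$.
\end{assumption}

In Assumption~\ref{a:est}, the zero mean is conditional on the past, which is how \cite{wen} uses it. We do not need the further condition in \cite{wen} that the error be uncorrelated with the signal.

\subsection{Convergence Analysis with Constant Learning Rates}
We use the constants of \cite{wen}, where $L_G$ and $G$ are sometimes written as $L$ and $B$:
\begin{gather*}
L_F=4L_G+\alpha L_HG,\qquad \gamma_F^2=3\alpha^2G^2\gamma_H^2+192\gamma_G^2,\qquad
\Lambda=\frac{(1-\lambda)(1+1/c)}{1-(1-\lambda)(1+c)},\\
\sigma_F^2=\frac{3\alpha^2G^2\sigma_H^2}{m_B}+\frac{12\sigma_G^2(1+\alpha^2L_G^2)}{m_B}\Big(1+\frac{\alpha^2\sigma_H^2}{4m_B}\Big).
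\end{gather*}
Here $c>0$ is any number with $(1-\lambda)(1+c)<1$. We also abbreviate
\[
\Gamma^2=\Big((1+\alpha L_G)^2+\frac{\alpha^2\sigma_H^2}{m_B}\Big)G^2,\qquad
V^{(t)}=\frac{dv^{(t)}}{\mu_h^2r^2n^2MP_{\min}}+\frac1{rn}\Big(\frac{\sigma_h^2}{\mu_h^2}-1\Big).
\]

\begin{theorem}[Convergence of Air-meta-pFL]\label{thm:conv}
Let Assumptions~\ref{a:comp}--\ref{a:fad} hold, with $0<\alpha\le1/L_G$ and $0<\eta\le1/(10QL_F)$. Then
\begin{multline}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mv\theta^{(t)})\|^2\le
\underbrace{\frac{4(F(\mv\theta^{(0)})-F^*)}{\eta QT}}_{\text{initialization}}
+\underbrace{30\eta QL_F(\sigma_F^2+\gamma_F^2)}_{\text{outer SGD and heterogeneity}}\\
+\underbrace{8\eta QL_F\Gamma^2(\Lambda+1)\frac1T\sum_{t=0}^{T-1}V^{(t)}}_{\text{noise and fading}}
+\underbrace{\frac{2\eta^2Q^2L_F^2\Lambda\Gamma^2}{r^2}}_{\text{sparsification}}
+\underbrace{\frac{16\alpha^2L_G^2\sigma_G^2}{m_B}}_{\text{inner SGD}}.
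\end{multline}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:conv} derives the bound from the two lemmas of Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\begin{remark}
The proof rests on one number per round, the largest rms norm $a$ of the $Q$ gradient estimates of a random device. That device drifts by at most $\eta Qa$, so its meta-gradient changes by at most $\eta QL_Fa$. Hence
\[
a\le\rms{\nabla F(\mv\theta^{(t)})}+\gamma_F+\sigma_F+\eta QL_F\,a,
\]
which can be solved for $a$. The update of the round is an average of final drifts, so its rms norm is also at most $\eta Qa$. The bias that the local steps add to its direction is at most $\eta QL_Fa$.
\end{remark}

\begin{corollary}[The Bound of Wen, Xing, and Simeone]\label{cor:source}
Under the hypotheses of Theorem~\ref{thm:conv}, for every $\kappa\ge1/(2\mu_h^2)$,
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mv\theta^{(t)})\|^2\le\frac{C_0}{\eta T}+\eta(C_n+C_v)+\eta^2(C_F+C_\Lambda)+C_\alpha,
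\end{equation}
where
\begin{gather*}
C_0=\frac{8(F(\mv\theta^{(0)})-F^*)}{Q},\qquad C_n=32QL_F(\sigma_F^2+\gamma_F^2),\qquad C_\alpha=\frac{48\alpha^2L_G^2\sigma_G^2}{m_B},\\
C_\Lambda=\frac{32Q^2L_F^2\Lambda\Gamma^2}{r^2},\qquad C_F=(480Q^2+1280Q^3)L_F^2(\sigma_F^2+\gamma_F^2),\\
C_v=16QL_F\Gamma^2(\Lambda+1)\Big(\frac{\kappa\,d}{r^2n^2MP_{\min}}\frac1T\sum_{t=0}^{T-1}v^{(t)}+\frac{2\sigma_h^2}{\mu_h^2}-2\Big).
\end{gather*}
\end{corollary}
\begin{IEEEproof}
The five terms of \eqref{eq:main} are at most $C_0/(\eta T)$, $\eta C_n$, $\eta C_v$, $\eta^2C_\Lambda$, and $C_\alpha$, respectively.
\end{IEEEproof}

The term $C_F$ is thus unnecessary. So is the additional condition $60\epsilon^2+160\epsilon^3+4\epsilon\le1/8$ that \cite{wen} imposes on $\epsilon=\eta QL_F$, which forces $\epsilon<1/40$.

\subsection{Dependence on the Mean Channel Gain}
The statement printed in \cite{wen} is \eqref{eq:source} with $\kappa=1$, whereas its derivation leads to $\kappa=1/\mu_h^2$. This factor is present when the noise is first averaged out there, and it is missing from the per-round bound that follows. Corollary~\ref{cor:source} covers $\kappa=1/\mu_h^2$ for every channel. It covers $\kappa=1$ whenever $\mu_h^2\ge1/2$, which includes the $\mathcal{CN}(0,1)$ fading used in \cite{wen}, where $\mu_h^2=\pi/4$. No value of $\kappa$ works for all channels, as we now show.

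\begin{example}\label{ex:gain}
Fix $\kappa>0$. Take $n=r=d=k=M=Q=P_1=1$, $T=2$, $\alpha=1/2$, and $\ell(\varphi;Z)=\log\cosh\varphi$. Let $h_1^{(t)}=\mu_h$ be constant, let the errors be i.i.d.\ $\mathcal N(0,v)$, and take equality in the first part of \eqref{eq:power}. The assumptions hold with $G=L_G=L_H=1$ and $\sigma_G=\sigma_H=\gamma_G=\gamma_H=\Lambda=0$, and
\[
F'(\theta)=\big(1-\tfrac12\operatorname{sech}^2\theta\big)\tanh\big(\theta-\tfrac12\tanh\theta\big).
\]
Fix any $\eta$ allowed in \cite{wen}. The right side of \eqref{eq:source} equals $4(F(\theta^{(0)})-F(0))/\eta+16\kappa\eta L_F\Gamma^2v$. It does not depend on $\mu_h$, and we can make it less than $1/4$ by choosing $\theta^{(0)}\ne0$ and $v>0$ small. On the other hand, $F'(\theta^{(0)})\neq0$ and
\[
\theta^{(1)}=\theta^{(0)}-\eta F'(\theta^{(0)})-\eta|F'(\theta^{(0)})|\,n_{\rm est}^{(0)}/\mu_h .
\]
As $\mu_h\to0$, we have $|\theta^{(1)}|\to\infty$ almost surely, so $\E|F'(\theta^{(1)})|^2\to1$ by bounded convergence. The left side of \eqref{eq:source} therefore has a limit of at least $1/2$.
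\end{example}

\section{Generalization Analysis}\label{sec:gen}
This section treats the other side of the trade-off. It is not needed for Theorem~\ref{thm:conv}.

\subsection{Meta-Generalization Error}
Now let the $\mu_i$ be i.i.d.\ with law $\tau$, and let device $i$ take its mini-batches from a data set $\mathcal D_i\sim\mu_i^m$. Let $L(\mv\theta|\mathcal D)$ be the average loss on the validation part of $\mathcal D$ after one gradient step from $\mv\theta$ on its training part. For a new device, with $\mu\sim\tau$ and $\mathcal D\sim\mu^m$, put $\bar F_\tau(\mv\theta)=\E[L(\mv\theta|\mathcal D)]$. The \emph{meta-generalization error} is
\begin{equation}\label{eq:gap}
\Delta_\tau=\E[X],\qquad X=\bar F_\tau(\mv\theta^{(T)})-\frac1n\sum_{i=1}^nL(\mv\theta^{(T)}|\mathcal D_i).
\end{equation}
The bound in \cite{wen} involves the realized active sets and fading coefficients, so we condition on them. They are independent of the data.

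\subsection{Assumptions}
\begin{assumption}[Sub-Gaussian Loss \cite{jose}]\label{a:subg}
For every $\mv\theta$, the variable $L(\mv\theta|\mathcal D)$ is $\sigma^2$-sub-Gaussian when $\mu\sim\tau$ and $\mathcal D\sim\mu^m$.
\end{assumption}
\begin{assumption}[Gaussian Error]\label{a:gauss}
The errors $\mv n_{\rm est}^{(t)}\sim\mathcal N(\mv0,v^{(t)}\mv I)$ are independent of one another, of the data, and of the random choices of the devices.
\end{assumption}

Assumption~\ref{a:gauss} is implicit in \cite{wen}, whose proof evaluates the entropy of the error by the Gaussian formula.

\subsection{Generalization Bound}
\begin{theorem}[Generalization of Air-meta-pFL]\label{thm:gen}
Under Assumptions~\ref{a:subg} and~\ref{a:gauss}, if $\E\|\tilde{\mv x}_i^{(t)}\|^2\le W$ for all $t$ and all $i\in\mathcal I^{(t)}$, then
\begin{equation}\label{eq:gen}
|\Delta_\tau|\le\sqrt{\frac{d\sigma^2}{n}\sum_{t=0}^{T-1}\log\bigg(1+\frac{rnW\sum_{i\in\mathcal I^{(t)}}|h_i^{(t)}|^2}{dv^{(t)}}\bigg)}.
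\end{equation}
Suppose also that Assumptions~\ref{a:comp}--\ref{a:smooth} hold, that the mini-batches are fresh, and that the moments in \eqref{eq:power} satisfy $\E\|\mv g_i^{(t)}\|^2\ge\eta^2\epsilon_g>0$. Then one may take $W=MP_{\max}C_g/\epsilon_g$, where $C_g=4Q^2\Gamma^2(\Lambda+1)$.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:gen}.
\end{IEEEproof}

The last choice of $W$ gives \cite[Theorem~5.1]{wen}. The first assertion places no restriction on the reuse of data.

\section{Conclusion and Discussion}\label{sec:concl}
We have derived the convergence theorem for Air-meta-pFL from one self-bounding inequality and one application of the descent lemma. The uniform gradient bound enters the final estimate only through the meta-gradient constants, the memory, and the transmitted signal. The trade-off described in \cite{wen} is unchanged: a larger $v^{(t)}$ increases \eqref{eq:main} and decreases \eqref{eq:gen}.

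We have not revisited the variant with decaying rates \cite[Theorem~4.2]{wen}, in which the objective itself changes with $\alpha$. Like the original, our convergence proof relies on fresh mini-batches.

\appendix
\subsection{Important Lemmas}\label{app:lemmas}
The first lemma proves the properties of the meta-gradient identified in \cite{fallah}, together with a second-moment bound.

\begin{lemma}[Meta-Gradient]\label{lem:meta}
Let Assumptions~\ref{a:mom}--\ref{a:het} hold with $\alpha\le1/L_G$, and put $b=2\alpha L_G\sigma_G/\sqrt{m_B}$. Then every $\nabla F_i$ is $L_F$-Lipschitz, and at every point $\mv\theta$,
\begin{align*}
\frac1n\sum_{i=1}^n\|\nabla F_i-\nabla F\|^2&\le\gamma_F^2, & \|\E\hat\nabla F_i-\nabla F_i\|&\le b,\\
\rms{\hat\nabla F_i-\nabla F_i}&\le\sigma_F, & \rms{\hat\nabla F_i}&\le\Gamma.
\end{align*}
The last bound needs neither Assumption~\ref{a:het} nor the restriction on $\alpha$.
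\end{lemma}
\begin{IEEEproof}
Write $\nabla F_i(\mv\theta)=\mv J\mv u$, where $\mv J=\mv I-\alpha\nabla^2f_i(\mv\theta)$ and $\mv u=\nabla f_i(\mv\theta-\alpha\nabla f_i(\mv\theta))$. Since $\|\mv J\|_2\le1+\alpha L_G\le2$ and $\|\mv u\|\le G$, any two pairs of this form satisfy
\begin{equation}\label{eq:product}
\|\mv J\mv u-\mv J'\mv u'\|\le G\|\mv J-\mv J'\|_2+2\|\mv u-\mv u'\|.
\end{equation}
If the second pair is formed at another point $\mv\theta'$, the two norms on the right are at most $\alpha L_H\|\mv\theta-\mv\theta'\|$ and $2L_G\|\mv\theta-\mv\theta'\|$. This gives the Lipschitz constant. If it is formed at $\mv\theta$ from $f$ in place of $f_i$, they are at most $\alpha\gamma_H$ and $\gamma_G+\alpha L_G\gamma_G\le2\gamma_G$. All the $\nabla F_i(\mv\theta)$ thus lie within $\alpha G\gamma_H+4\gamma_G$ of one vector, so their variance is at most $(\alpha G\gamma_H+4\gamma_G)^2\le\gamma_F^2$.

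Next, write the product \eqref{eq:estimate} as $\hat{\mv J}\hat{\mv u}$, noting that $\rms{\hat{\mv u}}\le G$. With $\bar{\mv u}=\nabla f_i(\mv\theta-\alpha\hat\nabla f_i(\mv\theta))$,
\[
\hat{\mv J}\hat{\mv u}-\mv J\mv u=\mv J(\bar{\mv u}-\mv u)+\mv J(\hat{\mv u}-\bar{\mv u})+(\hat{\mv J}-\mv J)\hat{\mv u}.
\]
Reveal the mini-batches in the order inner gradient, outer gradient, Hessian. The first term has norm at most $2\alpha L_G\|\hat\nabla f_i(\mv\theta)-\nabla f_i(\mv\theta)\|$. Given the earlier batches, each of the other two is an average of $m_B$ independent centered vectors. Hence only the first term contributes to the bias, and the three terms are orthogonal. Their mean squares are at most $b^2$, $4\sigma_G^2/m_B$, and $\alpha^2\sigma_H^2G^2/m_B$, which sum to at most $\sigma_F^2$. Likewise, the orthogonal sum $\hat{\mv J}\hat{\mv u}=\mv J\hat{\mv u}+(\hat{\mv J}-\mv J)\hat{\mv u}$ has mean square at most $\Gamma^2$.
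\end{IEEEproof}

The second lemma is the usual memory bound for error feedback \cite{stich}, in rms form.

\begin{lemma}[Memory]\label{lem:mem}
Under Assumptions~\ref{a:comp}--\ref{a:smooth}, for all $i$ and $t$,
\[
\rms{\mv m_i^{(t)}}\le\sqrt\Lambda\,\eta Q\Gamma,\qquad \E\|\mv g_i^{(t)}\|^2\le2(\Lambda+1)\eta^2Q^2\Gamma^2 .
\]
Both bounds also hold conditionally on all active sets and fading coefficients.
\end{lemma}
\begin{IEEEproof}
Condition as stated; the mini-batches remain fresh. The first bound holds at $t=0$, so suppose that it holds at $t$. Lemma~\ref{lem:meta} gives $\rms{\mv\Delta_i^{(t)}}\le\eta Q\Gamma$, and hence
\[
\rms{\mv m_i^{(t)}+\mv\Delta_i^{(t)}}\le(\sqrt\Lambda+1)\eta Q\Gamma.
\]
Zeroing coordinates cannot increase the norm, so the second bound holds at $t$. An inactive device keeps its memory. For an active device, the first bound at $t+1$ follows from Assumption~\ref{a:comp}, because $(1-\lambda)(\sqrt\Lambda+1)^2\le(1-\lambda)\big((1+c)\Lambda+1+1/c\big)=\Lambda$.
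\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Fix a round $t$, and drop its index where no confusion arises. Put
\[
\epsilon=\eta QL_F\le\tfrac1{10},\qquad \mv p=\nabla F(\mv\theta^{(t)}),\qquad R=\rms{\mv p},\qquad \bar{\mv\Delta}=\frac1{rn}\sum_{i\in\mathcal I}\mv\Delta_i .
\]

\emph{1) Local steps.} Let $j$ be uniform on $[n]$ and independent of everything else, so that $\E_t$ also averages over $j$. Define
\[
\mv s_q=\hat\nabla F_j(\mv\theta_j^{(t,q)}),\qquad a=\max_{0\le q<Q}\rms{\mv s_q}\le\Gamma<\infty .
\]
By \eqref{eq:local} and the triangle inequality, $\rms{\mv\theta_j^{(t,q)}-\mv\theta^{(t)}}\le\eta Qa$ for all $q\le Q$. Now write
\begin{equation}\label{eq:split}
\mv s_q=\nabla F_j(\mv\theta^{(t)})+\big[\nabla F_j(\mv\theta_j^{(t,q)})-\nabla F_j(\mv\theta^{(t)})\big]+\big[\mv s_q-\nabla F_j(\mv\theta_j^{(t,q)})\big].
\end{equation}
By Lemma~\ref{lem:meta}, the three terms have rms norms at most $R+\gamma_F$, $\epsilon a$, and $\sigma_F$. Maximizing over $q$ gives
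\begin{equation}\label{eq:self}
(1-\epsilon)a\le R+\gamma_F+\sigma_F .
\end{equation}
Under $\E_t$, the same three terms become $\mv p$, a vector of rms norm at most $\epsilon a$, and a vector of norm at most $b$. Since $\mathcal I$ is uniform and independent of the past and of the $\mv\Delta_i$, we have $\E_t\bar{\mv\Delta}=\E_t\mv\Delta_j$ and, by convexity, $\rms{\bar{\mv\Delta}}\le\rms{\mv\Delta_j}$. As $\mv\Delta_j=\eta\sum_q\mv s_q$, it follows that
\begin{equation}\label{eq:round}
\rms{\bar{\mv\Delta}}\le\eta Qa,\qquad \E_t\bar{\mv\Delta}=\eta Q(\mv p+\mv e)\quad\text{with}\quad\rms{\mv e}\le b+\epsilon a .
\end{equation}

\emph{2) Transmission.} Let $\mv z^{(t)}=\mv\theta^{(t)}-\frac1{rn}\sum_{i=1}^n\mv m_i^{(t)}$. By Lemmas~\ref{lem:meta} and~\ref{lem:mem},
\begin{equation}\label{eq:shift}
\nabla F(\mv z^{(t)})=\mv p+\mv e'\quad\text{with}\quad\rms{\mv e'}\le\epsilon\sqrt\Lambda\,\Gamma/r .
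\end{equation}
Equations \eqref{eq:memory} and \eqref{eq:global} give $\mv z^{(t)}-\mv z^{(t+1)}=\bar{\mv\Delta}+\mv w_h+\mv w_n$, where
\[
\mv w_h=\frac1{rn}\sum_{i\in\mathcal I}\Big(\frac{|h_i|}{\mu_h}-1\Big)\mv g_i,\qquad
\mv w_n=\frac{\eta\,\mv n_{\rm est}}{\mu_hrn\sqrt{\rho}} .
\]
Both vectors vanish under $\E_t$. The weights $|h_i|/\mu_h-1$ are centered, have variance $\sigma_h^2/\mu_h^2-1$, and are independent of one another, of $\mathcal I$, and of the local updates. The summands of $\mv w_h$ are therefore orthogonal to one another and to $\bar{\mv\Delta}$. Using \eqref{eq:power} for $\mv w_n$, we get $\E\|\mv w_h\|^2+\E\|\mv w_n\|^2\le V^{(t)}\max_{i,s}\E\|\mv g_i^{(s)}\|^2$. With \eqref{eq:round} and Lemma~\ref{lem:mem}, this yields
\begin{equation}\label{eq:second}
\E\|\mv z^{(t)}-\mv z^{(t+1)}\|^2\le2\E\|\bar{\mv\Delta}+\mv w_h\|^2+2\E\|\mv w_n\|^2\le\eta^2Q^2\big(2a^2+4\Gamma^2(\Lambda+1)V^{(t)}\big).
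\end{equation}

\emph{3) Descent.} Let $\delta^{(t)}=\E[F(\mv z^{(t)})-F(\mv z^{(t+1)})]$. Since $\nabla F$ is $L_F$-Lipschitz,
\[
\eta Q\,\E\langle\mv p+\mv e',\mv p+\mv e\rangle=\E\langle\nabla F(\mv z^{(t)}),\mv z^{(t)}-\mv z^{(t+1)}\rangle\le\delta^{(t)}+\frac{L_F}2\E\|\mv z^{(t)}-\mv z^{(t+1)}\|^2 .
\]
We also have the identity
\[
2\langle\mv p+\mv e',\mv p+\mv e\rangle=\|\mv p\|^2-\|\mv e\|^2-\|\mv e'\|^2+\|\mv p+\mv e+\mv e'\|^2 .
\]
Dropping its last square and inserting \eqref{eq:round}--\eqref{eq:second}, we obtain
\[
R^2\le\frac{2\delta^{(t)}}{\eta Q}+4\epsilon\Gamma^2(\Lambda+1)V^{(t)}+\frac{\epsilon^2\Lambda\Gamma^2}{r^2}+2b^2+2\epsilon(1+\epsilon)a^2 .
\]
For $\epsilon\le1/10$, we have $2(1+\epsilon)/(1-\epsilon)^2\le3$. By \eqref{eq:self} and the Cauchy--Schwarz inequality with weights $\frac35,\frac15,\frac15$, the last term is thus at most
\[
3\epsilon(R+\gamma_F+\sigma_F)^2\le5\epsilon R^2+15\epsilon(\sigma_F^2+\gamma_F^2).
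\]
Since $5\epsilon\le1/2$, we conclude that
\[
R^2\le\frac{4\delta^{(t)}}{\eta Q}+30\epsilon(\sigma_F^2+\gamma_F^2)+8\epsilon\Gamma^2(\Lambda+1)V^{(t)}+\frac{2\epsilon^2\Lambda\Gamma^2}{r^2}+4b^2 .
\]
Finally, $\mv z^{(0)}=\mv\theta^{(0)}$, so $\sum_t\delta^{(t)}\le F(\mv\theta^{(0)})-F^*$. Averaging over $t$ gives \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Let $\omega$ collect the data sets and all random choices of the devices, and let $\mathrm P$ be the law of $(\omega,\hat{\mv x}^{(0)},\dots,\hat{\mv x}^{(T-1)})$. The signal $\mv\xi^{(t)}=\sum_{i\in\mathcal I^{(t)}}h_i^{(t)}\tilde{\mv x}_i^{(t)}$ is a function of $\omega$ and the earlier estimates. Given these, $\hat{\mv x}^{(t)}\sim\mathcal N(\mv\xi^{(t)},v^{(t)}\mv I)$. By the Cauchy--Schwarz inequality,
\[
\E\|\mv\xi^{(t)}\|^2\le S^{(t)}\triangleq rnW\sum_{i\in\mathcal I^{(t)}}|h_i^{(t)}|^2 .
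\]
Define $\mathrm P_0$ by keeping the law of $\omega$ and drawing each $\hat{\mv x}^{(t)}$ independently from $\mathcal N(\mv0,v_0^{(t)}\mv I)$, where $v_0^{(t)}=v^{(t)}+S^{(t)}/d$. Multiplying the Gaussian densities gives
\[
K\triangleq\E_{\mathrm P}\log\frac{d\mathrm P}{d\mathrm P_0}
=\sum_t\bigg(\frac d2\log\frac{v_0^{(t)}}{v^{(t)}}+\frac{dv^{(t)}+\E\|\mv\xi^{(t)}\|^2}{2v_0^{(t)}}-\frac d2\bigg)
\le\frac d2\sum_t\log\Big(1+\frac{S^{(t)}}{dv^{(t)}}\Big).
\]
By \eqref{eq:global}, $\mv\theta^{(T)}$ is a function of the estimates alone, so under $\mathrm P_0$ it is independent of the data. Under $\mathrm P_0$, the variable $X$ in \eqref{eq:gap} is therefore centered and $(\sigma^2/n)$-sub-Gaussian. For every real $\beta$, Jensen's inequality gives
\[
\beta\Delta_\tau-K=\E_{\mathrm P}\log\Big(e^{\beta X}\frac{d\mathrm P_0}{d\mathrm P}\Big)\le\log\E_{\mathrm P_0}e^{\beta X}\le\frac{\beta^2\sigma^2}{2n}.
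\]
Optimizing over $\beta$ yields $\Delta_\tau^2\le2\sigma^2K/n$, which proves \eqref{eq:gen}.

For the last assertion, \eqref{eq:power} gives $\rho^{(t)}\le MP_{\max}/\epsilon_g$, and Lemma~\ref{lem:mem} gives $\E\|\tilde{\mv x}_i^{(t)}\|^2\le\rho^{(t)}C_g$. \hfill$\blacksquare$

\end{document}
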